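# A Dichotomy for Monotonous PD-Matching with Four Tolerance Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a set of jobs and $V$ a set of machines, where job $j$ accepts machine $i$ only if $i$ receives at most $b(j,i)$ jobs. An assignment that respects these tolerances is a *PD-matching*. An instance is *monotonous* if the rows and columns of its tolerance matrix are non-decreasing. Rosner and Tamir showed that a maximum PD-matching of a monotonous instance can be found in polynomial time if the matrix has at most three distinct entries. They proved NP-hardness when the number of distinct entries is unbounded.

We show that three cannot be replaced by four unless P = NP, and we classify every fixed set of four values $k_0<k_1<k_2<k_3$. The problem on monotonous instances is NP-hard if $k_0=0$. It is also NP-hard if $k_1k_2>k_0k_3$ and $k_1,k_2,k_3$ do not lie in a common geometric progression. It is polynomial in every other case. For example, $\{1,2,3,5\}$ is hard and $\{1,2,3,6\}$ is easy. For monotonous instances with any fixed set of values, we also approximate the optimum within an additive constant.

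## 1 Introduction

Bipartite matching is the basic model for assigning jobs to machines. When a machine shares its time among its jobs, the number of jobs it can serve depends on how much congestion those jobs tolerate. Rosner and Tamir [10] modeled this by *bipartite matching with pair-dependent bounds* (PD-matching), in which each job has its own tolerance on each machine.

In many systems both sides can be ranked. Consider a streaming service. Every client does at least as well on a newer server, and a low-resolution stream is easier than a high-resolution one on every server. The tolerance matrix is then monotonous. If the servers support only a few sharing modes, the matrix also has few distinct entries.

It is natural to expect these two restrictions together to make the problem easy. The known hardness proof for monotonous instances reduces from 3-partition, and it needs many large tolerance values. With three values there is an exact algorithm [10]. With any constant number of values, the matrix consists of a constant number of staircase-shaped regions.

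We show that the problem is hard already for the values $0,1,2,3$. Moreover, for four positive values the complexity depends on the multiplicative relations among them. The sets $\{1,4,6,8\}$ and $\{1,4,6,10\}$ are NP-hard, while $\{1,4,6,9\}$ is polynomial.

## 2 Problem Statement and Preliminaries

An instance has jobs $1,\dots,n$, machines $1,\dots,m$, and integer tolerances $b(j,i)\ge 0$. A *PD-matching* $M$ assigns disjoint job sets $\Gamma_i(M)$ to the machines, so that $|\Gamma_i(M)|\le b(j,i)$ for all $j\in\Gamma_i(M)$. Its size $|M|$ is the number of matched jobs, and $OPT$ is the maximum size. It is *complete* if $|M|=n$.

An instance is *monotonous* if $b(j,i)$ is non-decreasing in $j$ and in $i$. Thus later jobs are more tolerant and later machines are more capable. For a finite set $\mathcal T$, let $\mathcal I_{mono}(\mathcal T)$ be the class of monotonous instances whose tolerances belong to $\mathcal T$. The set $\mathcal T$ is fixed. Constants and degrees of polynomials may depend on it.

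In a monotonous instance, a matched job can be replaced by a more tolerant unmatched job. Hence some maximum PD-matching matches a suffix of the jobs [10, Observation 4]. To find one, it suffices to look for a complete PD-matching of each suffix.

A set of positive integers is *geometric* if it is contained in $\{\gamma\rho^e: e\in\mathbb Z\}$ for some reals $\gamma>0$ and $\rho>1$. A set $\{k_1<k_2<k_3\}$ is geometric exactly when $\log(k_2/k_1)/\log(k_3/k_1)$ is rational.

### 2.1 Our Results

**Theorem 1.** *Let $\mathcal T=\{k_0,k_1,k_2,k_3\}$, where $0\le k_0<k_1<k_2<k_3$. Deciding whether an instance in $\mathcal I_{mono}(\mathcal T)$ has a complete PD-matching is NP-complete in each of the following cases:*

* *(A) $k_0=0$.*
* *(B) $k_1k_2>k_0k_3$, and $\{k_1,k_2,k_3\}$ is not geometric.*

*In every other case, a maximum PD-matching can be found in polynomial time.*

In particular, every set of four consecutive non-negative integers is hard. Hardness passes to supersets of $\mathcal T$. Together with [10], this also classifies all finite sets that contain $0$: they are polynomial if $|\mathcal T|\le3$, and NP-hard otherwise.

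In Section 3 we describe monotonous instances by prefix inequalities. This gives a polynomial-time algorithm that matches at least $OPT-\sum_{k\in\mathcal T}k$ jobs. So unless P = NP, the hardness in Theorem 1 cannot be strengthened beyond an additive constant.

In Section 4 we prove hardness in cases (A) and (B). We give prices to the jobs and machines, and arrange that a complete PD-matching exists only if no value is wasted. What remains is an integer program, in which rounding errors simulate Boolean gates.

In Section 5 we give two algorithms that cover the remaining cases. The first handles $k_1k_2\le k_0k_3$. The second handles any fixed number of positive values, provided that those other than the smallest form a geometric set.

### 2.2 Related Work

The closest work is that of Rosner and Tamir [10]. For monotonous instances they prove NP-hardness with unboundedly many values (Theorem 5), and they give an algorithm for three values (Section 6.2). We know of no earlier hardness result for monotonous instances with a bounded number of values.

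PD-matching coincides with approval-based group activity selection with decreasing preferences, introduced by Darmann et al. [2]. They prove NP-completeness for tolerances in $\{0,1,2\}$, without monotonicity. For general instances, a $(1-1/e)$-approximation follows from the work of Fleischer et al. [4], as noted in [10].

A classification by a fixed set of numbers is known for single-machine scheduling with release times, deadlines and two job lengths. That problem is polynomial if the shorter length is $1$, by Sgall [11], and NP-complete otherwise, by Elffers and de Weerdt [3]. Our reduction does not use theirs.

Several of our tools are standard. The LP of Section 3 is the assignment relaxation for unrelated machines [6], and rounding prefix sums is folklore. Our hard matrices are rounded rank-one matrices, modified inside some blocks. The reduction in [10] uses an exact rank-one matrix. Removing crossings by means of auxiliary variables goes back to Lichtenstein [7]. Some such device is needed, because planar monotone circuits cannot exchange two wires [8]. Finally, we use the following result of Hochbaum, Megiddo, Naor and Tamir [5]; see also Bar-Yehuda and Rawitz [1].

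> Given $r$ linear inequalities, each involving at most two variables, one can find a solution with values in $\{0,\dots,m\}$, or decide that none exists, in time polynomial in $r$, $m$ and the encoding length.

For Hall's theorem and the facts we use about linear programming, see [9].

## 3 Analysis of a Natural LP Relaxation

Fix a monotonous instance. In this section $k$ ranges over the positive elements of $\mathcal T$. A *slot* $(k,t)$ has *level* $k$ and *start* $t\in\{1,\dots,n\}$. It can hold up to $k$ of the jobs $t,\dots,n$. Machine $i$ can *host* it if $b(t,i)\ge k$.

Placing jobs in slots hosted by distinct machines gives a PD-matching. Every PD-matching arises in this way: a machine $i$ whose first job is $t$ hosts the slot $(b(t,i),t)$.

Let $\tau_k(i)$ be the number of jobs $j$ with $b(j,i)<k$, and put $\tau_k(0)=n$. The function $\tau_k$ is non-increasing. Given a multiset of slots, let $X_k(t)$ count those of level $k$ and start at most $t$. Thus $X_k$ is a non-decreasing integer sequence with $X_k(0)=0$. Consider the inequalities

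$$\sum_k X_k(\tau_k(i))\le m-i\qquad(0\le i\le m),\tag{$P_i$}$$

$$\sum_k kX_k(t)\ge t\qquad(1\le t\le n).\tag{$C_t$}$$

**Claim 2.** *The slots can be hosted by distinct machines iff every $(P_i)$ holds. For $\delta\ge0$, they can hold at least $n-\delta$ jobs iff every $(C_t)$ is violated by at most $\delta$.*

*Proof.* A slot $(k,t)$ has no host among the machines $1,\dots,i$ exactly when $t\le\tau_k(i)$. The jobs $1,\dots,t$ can use exactly the slots that start at or before $t$. In both cases the neighborhoods are nested, so these are the only sets that must be checked in Hall's theorem and in its deficiency version. ∎

Let $LP$ be the optimum of the following program, which has a variable $x_{ji}\ge0$ for every pair with $b(j,i)>0$:

$$\max\sum_{j,i}x_{ji}\quad\text{s.t.}\quad \sum_i x_{ji}\le1\ \ \forall j,\qquad \sum_j \frac{x_{ji}}{b(j,i)}\le 1\ \ \forall i.$$

Every PD-matching is feasible, so $LP\ge OPT$.

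**Theorem 3.** *For an instance in $\mathcal I_{mono}(\mathcal T)$, a PD-matching of size at least $LP-\sum_{k\in\mathcal T}k$ can be found in polynomial time.*

*Proof.* Take an optimal $x$, and let

$$X_k(t)=\Big\lfloor \frac1k\sum_{j\le t}\ \sum_{i:\,b(j,i)=k}x_{ji}\Big\rfloor .$$

If $j\le\tau_k(i)$ and $b(j,i')=k$, then $i'>i$. Summing the constraints of the machines $i'>i$ therefore gives $(P_i)$. The violation of $(C_t)$ is at most

$$\sum_{j\le t}\Big(1-\sum_i x_{ji}\Big)+\sum_k k\ \le\ n-LP+\sum_k k .$$

By Claim 2, two bipartite matching computations now give the required PD-matching. ∎

## 4 Hardness Proof for Four Tolerances

**Theorem 4.** *In cases (A) and (B), deciding whether an instance in $\mathcal I_{mono}(\mathcal T)$ has a complete PD-matching is NP-complete.*

Membership in NP is clear. We first show that monotonous instances can express a family of integer programs. We then encode satisfiability in such a program.

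### 4.1 Ordered Systems

A *price graph* is a simple bipartite graph without isolated vertices. Its two sides consist of *job-vertices* $u$ and *machine-vertices* $v$. The vertices have positive rational prices $\pi$ such that:

1. Vertices on the same side have distinct prices.
2. For every edge $e=uv$, the ratio $\kappa_e=\pi(v)/\pi(u)$ belongs to $\{k_1,k_2,k_3\}$.
3. $\pi(v)>k_0\pi(u)$ for every job-vertex $u$ and machine-vertex $v$.

By the first two conditions, all degrees are at most $3$.

**Definition 5.** An *ordered system* of width $W$ on a price graph has integer variables $\xi_{e,1},\dots,\xi_{e,W}$ for every edge $e$, and a list of constraints for every vertex. A constraint selects an index $p_e$ for each edge $e$ at its vertex. For some integer $d$, it reads

$$\sum_e\kappa_e\,\xi_{e,p_e}\ge d\ \ \text{ at a job-vertex},\qquad\quad \sum_e\xi_{e,p_e}\le d\ \ \text{ at a machine-vertex}.$$

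Along every list, each index $p_e$ must be non-decreasing. Lists may be empty, and variables may be unused.

**Claim 6.** *Consider an ordered system and an integer $R\ge1$ such that $|d|\le R$ in all constraints. Let $Q=2R(W+1)$. In time polynomial in $R$ and the size of the system, one can construct $I\in\mathcal I_{mono}(\mathcal T)$ such that:*

* *(i) If the system has a solution with values in $[-R,R]$, then $I$ has a complete PD-matching.*
* *(ii) If $I$ has a complete PD-matching, then the system has a solution with values in $[-3Q,3Q]$.*

*Proof.* Add a variable $\xi_{e,W+1}$ to every edge. Append to every list a *final* constraint, with all indices equal to $W+1$ and with $d=0$. Now rewrite all constraints in the variables $X_{e,p}=\xi_{e,p}+2Rp$, and call the new right-hand sides *bounds*. The final bound is $n_u=Q\sum_{e\ni u}\kappa_e$ at a job-vertex $u$, and $m_v=Q\deg(v)$ at a machine-vertex $v$. Every bound lies between $0$ and the final bound of its vertex.

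*The instance.* For each $u$, create jobs numbered $1,\dots,n_u$, each of price $\pi(u)$. For each $v$, create machines numbered $1,\dots,m_v$, each of price $\pi(v)$. For an edge $e=uv$ and $1\le p\le W+1$, define:

* $\alpha_{e,p}$ is the largest bound among the constraints of $u$ with $p_e<p$, or $0$ if there is none.
* $\beta_{e,p}$ is the smallest bound among the constraints of $v$ with $p_e\ge p$.

Both are non-decreasing in $p$. Job $j$ of $u$ and machine $i$ of $v$ form a *raised* pair if $e=uv$ is an edge, and some $p$ satisfies $j>\alpha_{e,p}$ and $i\le\beta_{e,p}$. A raised pair has tolerance $\kappa_e$. The tolerance of any other pair is the largest element of $\mathcal T$ that is strictly smaller than $\pi(v)/\pi(u)$. Such an element exists by condition 3.

Order the jobs by decreasing price, and then by increasing number. Order the machines by increasing price, and then by decreasing number. Inside a block $(u,v)$, a raised pair stays raised when its job or its machine moves forward. When we move forward to another block, the price ratio strictly increases. All entries of the old block are then smaller than the new ratio, and hence at most every entry of the new block. So $I$ is monotonous.

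*Proof of (i).* Set $\xi_{e,W+1}=0$ and $X_{e,0}=0$. Then $X_{e,p}$ is non-decreasing in $p$. For $e=uv$, create $X_{e,p}-X_{e,p-1}$ *bins* of type $(e,p)$. Such a bin may hold $\kappa_e$ jobs of $u$ with numbers above $\alpha_{e,p}$. It may be placed on a machine of $v$ with number at most $\beta_{e,p}$. It suffices to verify Hall's condition for the jobs and for the bins.

Let $1\le J\le n_u$, and take the first constraint of $u$ whose bound is at least $J$. Let $p_e$ be its indices. Every constraint with a smaller index on $e$ precedes it, so $\alpha_{e,p}<J$ for all $p\le p_e$. The bins available to the jobs $1,\dots,J$ therefore have capacity at least $\sum_e\kappa_eX_{e,p_e}\ge J$.

Let $J\ge0$, and consider the bins at $v$ with $\beta_{e,p}\le J$. If there are any, take the last constraint of $v$ whose bound is at most $J$. Let $p_e$ be its indices. Each of these bins has $p\le p_e$, so their number is at most $\sum_eX_{e,p_e}\le J$.

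*Proof of (ii).* The jobs and the machines have the same total price, namely $Q\sum_{e=uv}\pi(v)$. No tolerance exceeds the corresponding price ratio. So if a machine of $v$ has $q$ jobs, each of them has price at most $\pi(v)/q$. In a complete PD-matching, every machine must therefore receive jobs whose total price equals its own. For each of its jobs, the price ratio and the tolerance both equal $q$. Hence the machine has exactly $\kappa_e$ jobs of a single neighbor $u$, where $e=uv$, and all these pairs are raised.

If the number of this machine is $i$, give it the type $(e,p)$, where $p$ is the least index with $i\le\beta_{e,p}$. All its jobs have numbers above $\alpha_{e,p}$. Let $X_{e,p}$ count the machines of types $(e,1),\dots,(e,p)$.

Consider a constraint with indices $p_e$ and bound $D$. At a job-vertex, we have $\alpha_{e,p}\ge D$ for $p>p_e$. The jobs $1,\dots,D$ thus use only types with $p\le p_e$, and $\sum_e\kappa_eX_{e,p_e}\ge D$. At a machine-vertex, we have $\beta_{e,p}\le D$ for $p\le p_e$. All machines of these types have numbers at most $D$, and $\sum_eX_{e,p_e}\le D$. Finally, $0\le X_{e,p}\le3Q$, so $|\xi_{e,p}|\le 3Q$. ∎

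### 4.2 Row Programs

The order condition in Definition 5 forbids crossing wires. We therefore start from a version of satisfiability that has no crossings. A *row program* starts with an empty row of bits and ends with a single bit. It is a sequence of operations of the following kinds, each applied at a specified position.

* **Copy** replaces a bit $u$ by $u,u$.
* **And** and **Or** replace two adjacent bits by their conjunction or their disjunction.
* **Guess** inserts two adjacent bits, which may be chosen to be $1,0$ or $0,1$.

The program is *satisfiable* if some choice of guesses makes the final bit equal to $1$.

**Claim 7.** *Deciding whether a row program is satisfiable is NP-hard.*

*Proof.* We first show how to exchange two adjacent bits $u,v$. Two guesses and two copies produce

$$\neg p,\ p,\ u,\ u,\ v,\ v,\ q,\ \neg q .$$

Three Ands and two Ors then produce $\neg p,\ w,\ \neg q$, where

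$$w=(p\wedge u)\vee(u\wedge v)\vee(v\wedge q).$$

One copy and two Ands produce $\neg p\wedge w,\ w\wedge\neg q$. For all guesses, the first of these bits is at most $v$ and the second is at most $u$. For $p=\neg v$ and $q=\neg u$ we have $w=u\vee v$, and the result is exactly $v,u$.

Take a CNF formula. By adding clauses $x\vee\neg x$, assume that every literal occurs. Guess a pair of bits for each variable, and copy each literal until there is one bit for each occurrence. Sort these bits by clause, using adjacent exchanges. Then evaluate the formula. With suitable guesses the exchanges are exact, and no guesses make a bit exceed the literal it represents. So the program is satisfiable iff the formula is. ∎

### 4.3 The Underlying Network

This is the only part of the proof that uses (A) or (B). If (A) holds, let $(f,g,h)=(k_1,k_2,k_3)$. Otherwise let $(f,g,h)=(k_1,k_3,k_2)$. In both cases $1\le f<h$.

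A *network* is a digraph whose nodes have distinct positive rational prices $z_v$, and whose arcs are labeled $f$ or $g$. An arc $v\to w$ with label $\ell$ must satisfy $z_w=z_vh/\ell$. We also require that

$$z_v>k_0z_w/h\quad\text{for all nodes }v,w.\tag{1}$$

A *diamond* with entry $v$ and exit $w$ consists of the arcs

$$v\xrightarrow{f}v'\xrightarrow{g}w,\qquad v\xrightarrow{g}v''\xrightarrow{f}w .$$

A *stage* is a directed path followed by a diamond. An *$N$-stage network* is a concatenation of $N$ stages, in which the exit of each diamond is the first node of the next stage.

Given a path with labels $\ell_1,\dots,\ell_r$ and an integer $a_0\ge0$, define

$$a_i=\lfloor \ell_i a_{i-1}/h\rfloor\qquad(1\le i\le r).\tag{2}$$

The path *absorbs* $B$ if, whenever $a_0\le B$, we have $a_r=0$ and $a_i\le k_3a_0$ for all $i$.

**Claim 8.** *For integers $N,B\ge1$, an $N$-stage network in which the path of every stage absorbs $B$ can be constructed in time polynomial in $N$ and $B$.*

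*Proof.* In case (A), start at price $1$, and let each path consist of $B$ arcs labeled $f$. Prices increase along all arcs, and $z_{v'}\neq z_{v''}$ in a diamond. So all prices are distinct. Condition (1) is trivial. The sequence (2) strictly decreases until it reaches $0$.

Now assume (B), so that $f<h<g$ and $fh>k_0g$. On the interval $(h/g,\,h/f]$, define

$$\varphi(z)=\begin{cases}zh/f& z\le1,\\ zh/g& z>1.\end{cases}$$

After taking logarithms, $\varphi$ is the rotation by $\log(h/f)$ of a circle of length $\log(g/f)$. This rotation is irrational, since $\{f,g,h\}$ is not geometric. Hence an orbit never repeats a point, and every orbit is dense. Let

$$\theta=\max\{f/h,\ k_0g/(fh)\}<1 .$$

The preimages of the open arc $(\theta,1)$ under the iterates of $\varphi$ cover the circle. By compactness, every orbit enters this arc within a constant number of steps.

Start at price $1$, and put $L=(Bhg+1)gB$. To build a stage, follow the orbit for $L$ steps, and then continue until the price $z$ lies in $(\theta,1)$. Attach a diamond at that node. Since $zh/f>1$, its nodes $v'$ and $w$ have prices $\varphi(z)$ and $\varphi^2(z)$. So the next stage continues the same orbit.

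The node $v''$ has price $zh/g\in(\theta h/g,\,h/g)$. This price lies outside the domain of $\varphi$, and it determines $z$. Thus all prices are distinct. They all exceed $\theta h/g\ge k_0/f$ and are at most $h/f$, which gives (1).

It remains to prove absorption. Let $z_0,z_1,\dots$ be the prices along a path, and let $a_0\le B$. The product $a_iz_i$ is non-increasing, so $a_i\le a_0g/f\le k_3a_0$. The product starts at no more than $Bh$. When it decreases, it loses at least $z_i/h>1/g$. It therefore takes at most $Bhg+1$ positive values. While it keeps one positive value, the $a_i$ are distinct integers in $[1,gB]$, because the $z_i$ are distinct. Hence $a_L=0$. ∎

A network defines a price graph as follows. Each node $v$ gives a machine-vertex of price $z_v$ and a job-vertex of price $z_v/h$, joined by an edge of ratio $h$. Each arc $v\to w$ with label $\ell$ gives an edge of ratio $\ell$ between the machine-vertex of $v$ and the job-vertex of $w$. Condition 3 is (1).

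We negate the variables on the edge of node $v$, and call them the variables of $v$. The two kinds of constraints then become

$$\sum_{e\text{ leaves }v}x_e\le s_v+d,\qquad\quad hs_v\le\sum_{e\text{ enters }v}\ell_ex_e+d.\tag{3}$$

Here $s_v$ is one of the variables of $v$, and $x_e$ is one of the variables of the arc $e$, whose label is $\ell_e$.

### 4.4 The Reduction

Suppose that $r$ units enter a diamond, and that $x$ of them are sent through $v'$. After rounding, the amount that reaches the exit is

$$E(x,r)=g\lfloor fx/h\rfloor+f\lfloor g(r-x)/h\rfloor .$$

This is non-decreasing in $r$. For $x\in\mathbb Z$, let $\lambda(x)$ be the least integer $r$ with $E(x,r)\ge0$.

**Claim 9.** *We have $\lambda\ge0$, $\lambda(0)=\lambda(h)=0$, and $\lambda(1)=1$. If $\lambda(x-t)=0$, then $\lambda(x)=\lambda(t)$.*

*Proof.* We have $E(x,r)\le fgr/h$, with equality iff both divisions are exact. So $\lambda\ge0$, and $\lambda(\delta)=0$ iff $h$ divides both $f\delta$ and $g\delta$. For such a $\delta$, we have $E(t+\delta,r)=E(t,r)$ for all $t$ and $r$. Finally, $f<h$ gives $E(1,1)=0>E(1,0)$. ∎

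In particular, $\lambda$ has period $h$. Let $\Lambda\ge1$ be its maximum, and let $t^*$ be the largest element of $\{0,\dots,h-1\}$ with $\lambda(t^*)=\Lambda$. Then $\lambda(t^*+1)\le\Lambda-1$.

**Example:** For $\mathcal T=\{0,1,2,3\}$ we have $\lambda(x)=x\bmod 3$ and $\Lambda=t^*=2$.

A *test* $\langle s,o,x,\sigma,t\rangle$ in a diamond has an *input* variable $s$ at the entry, an *output* variable $o$ at the exit, and a *pivot* variable $x$ on the arc $v\to v'$. The parameters $\sigma$ and $t$ are integers. The test has five private variables: $y$ on $v\to v''$, $s'$ at $v'$, $s''$ at $v''$, $x'$ on $v'\to w$, and $y'$ on $v''\to w$. Its constraints are

$$\begin{gathered}x+y\le s+\sigma,\qquad hs'\le f(x-t),\qquad hs''\le g(y+t),\\ x'\le s',\qquad y'\le s'',\qquad ho\le gx'+fy'+h.\end{gathered}\tag{4}$$

All of them have the form (3). We say that the test *passes* if $\lambda(x-t)\le s+\sigma$.

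The constraints (4) imply $ho\le E(x-t,s+\sigma)+h$. So $o\ge1$ is possible only if the test passes. Conversely, given $s$ and $x$, put

$$y=s+\sigma-x,\qquad s'=x'=\lfloor f(x-t)/h\rfloor,\qquad s''=y'=\lfloor g(y+t)/h\rfloor.\tag{5}$$

Then (4) holds for every $o$ with $ho\le E(x-t,s+\sigma)+h$. If the test passes, this includes $o=1$.

*Proof of Theorem 4.* Take a row program with $N$ operations. We use the $N$-stage network of Claim 8, with one stage for each operation. The value of $B$ is fixed below.

*Paths.* Every node on the path of a stage has one variable for each bit of the row before the operation, in row order. If the operation is a guess, every node of the path also has a *ground* variable, placed at the position of the insertion.

Consider a path arc with label $\ell$, and corresponding variables $s$ at its tail and $s^+$ at its head. Introduce a private variable $x$ on the arc, and impose

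$$x\le s,\qquad hs^+\le\begin{cases}\ell x+h-1&\text{for a bit},\\ \ell x&\text{for the ground}.\end{cases}\tag{6}$$

*Diamonds.* The exit of the diamond has one variable for each bit of the row after the operation. We impose the following tests, in row order. Inputs represent old bits, and outputs represent new bits. Each line of the table uses its own pivots.

| Part of the row | Tests |
|---|---|
| Each unchanged bit | $\langle s,o,x,-1,0\rangle$ |
| Copy | $\langle s,o_1,x_1,-1,0\rangle,\ \langle s,o_2,x_2,-1,0\rangle$ |
| And | $\langle s_1,o,x_1,-1,0\rangle,\ \langle s_2,o,x_2,-1,0\rangle$ |
| Or | $\langle s_1,o,x,\Lambda-1,0\rangle,\ \langle s_2,o,x,0,t^*\rangle$ |
| Guess, with ground $s$ | $\langle s,o_1,x,0,0\rangle,\ \langle s,o_2,x,0,1\rangle$ |

At the last exit we impose $0\le o-1$ on the final bit. This has the form (3), since no arc leaves that node.

List all variables and constraints in row order. Within a diamond, a variable is shared only by consecutive tests. The system is therefore ordered. After padding with unused variables, its width is $W=2N+1$.

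*Constants.* For $s\in\{0,1\}$, $0\le x\le h$ and the parameters in the table, (5) produces finitely many values. Choose an integer $R_0\ge1$ such that $o=-R_0$ satisfies (4) in all these cases. Choose an integer $R\ge k_3R_0$ that bounds, in absolute value, these values, the number $h$, and the constant terms in (4) and (6). Both $R_0$ and $R$ depend only on $\mathcal T$.

Set $B=3Q=6R(W+1)$. This number does not depend on the lengths of the paths. Claims 8 and 6 now produce an instance $I$ in polynomial time.

*If the program is satisfiable, then $I$ has a complete PD-matching.* Fix a successful run. We assign values stage by stage, so that at the entry of each diamond every bit variable equals its bit. All ground variables are $0$. Choose the pivots as follows.

* For an unchanged bit, a Copy or an And, take pivot $0$. A test then passes if its input is $1$.
* For an Or, take $x=t^*$ if $s_1=1$, and $x=t^*+1$ otherwise. If $s_1=1$, both tests pass, since $\lambda(t^*)=\Lambda$ and $\lambda(0)=0$. If $s_1=0$ and $s_2=1$, both pass, since $\lambda(t^*+1)\le\Lambda-1$ and $\lambda(1)=1$.
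* For a Guess, take $x=0$ if the first new bit is $1$, and $x=1$ otherwise. The test of the new $1$-bit passes.

Set the private variables by (5). Give an output the value $1$ if its bit is $1$, and the value $-R_0$ otherwise. This satisfies (4).

On each path, let every arc variable equal the corresponding variable at its tail. A $1$-bit keeps the value $1$. A $0$-bit takes the values $-a_i$, where $a_i$ is the sequence (2) with $a_0=R_0$. These values satisfy (6). By absorption, every $0$-bit has value $0$ at the entry of the next diamond, as required.

The final output is $1$, and all values lie in $[-R,R]$. Claim 6(i) applies.

*If $I$ has a complete PD-matching, then the program is satisfiable.* By Claim 6(ii), the system has a solution with values in $[-B,B]$. By (6), the ground variables along a path are bounded above by the sequence (2) with $a_0=B$. So every ground variable at the entry of a diamond is at most $0$.

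Call a variable *high* if it is at least $1$. We have the following implications.

* On a path arc, if a bit variable $s^+$ is high, then $\ell s\ge1$, so $s$ is high.
* A test with $\sigma=-1$ and a high output has a high input, since $\lambda\ge0$.
* An Or with a high output has a high input. Otherwise $\lambda(x)\le\Lambda-1$ and $\lambda(x-t^*)=0$, contradicting Claim 9.
* A Guess has at most one high output. Otherwise $\lambda(x)=\lambda(x-1)=0$, again contradicting Claim 9.

Choose each guess so that its high output, if there is one, receives the bit $1$. By induction along the network, every high bit variable represents a bit equal to $1$. The final output is high, so the run is successful. The theorem follows from Claim 7. ∎

## 5 Tractable Sets of Tolerances

If neither (A) nor (B) holds, then $k_0\ge1$, and either $k_1k_2\le k_0k_3$ or $\{k_1,k_2,k_3\}$ is geometric. The two theorems of this section therefore complete the proof of Theorem 1.

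### 5.1 The Case $k_1k_2\le k_0k_3$

We look for a complete PD-matching by solving the inequalities of Section 3. Write $X_a$ and $\tau_a$ for $X_{k_a}$ and $\tau_{k_a}$. Every machine can host the slot $(k_0,1)$, so we may assume that $X_0(t)$ is constant for $t\ge1$. Once this constant is guessed, each inequality has at most three unknowns. The next claim lets us eliminate one of them.

**Claim 10.** *Assume that $k_1k_2\le k_0k_3$ and that a complete PD-matching exists. Then there are a solution $X$ of all $(P_i)$ and $(C_t)$, and indices $i_1,i_2\in\{0,\dots,m\}$, such that for $(a,a')=(1,2)$ and for $(a,a')=(2,1)$,*

$$X_a(\tau_a(i_a))<k_3\qquad\text{and}\qquad X_{a'}(n)-X_{a'}(\tau_3(i_a))<k_3 .$$

*Proof.* Place all jobs in hosted slots, using as few slots of levels $k_1$ and $k_2$ as possible. Let $i_a$ be the least index that satisfies the first inequality. It exists by $(P_m)$. If $i_a=0$, the second inequality is trivial.

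Otherwise, at least $k_3$ slots of level $k_a$ start at or before $\tau_a(i_a-1)$. Their hosts have indices at least $i_a$. Let $A$ consist of $k_{a'}$ of these hosts. If the second inequality fails, there is also a set $A'$ of $k_3$ machines whose slots have level $k_{a'}$ and start after $\tau_3(i_a)$.

Give every machine of $A$ the slot $(k_3,\tau_3(i_a)+1)$, and every machine of $A'$ the slot $(k_0,1)$. At most $k_3k_{a'}$ jobs were on $A'$, and they now fit on $A$. At most $k_1k_2\le k_0k_3$ jobs were on $A$, and they now fit on $A'$. This contradicts the choice of the slots. ∎

**Algorithm 1** (complete PD-matching when $k_1k_2\le k_0k_3$)

1. Guess $X_0(1)$, $i_1$ and $i_2$. Let $i^-=\min(i_1,i_2)$ and $i^+=\max(i_1,i_2)$. Let $t^-=\tau_3(i^+)$ and $t^+=\tau_3(i^-)$, so that $t^-\le t^+$.
2. For both choices of $(a,a')$, guess $X_a(t)$ for all $t\le\tau_a(i_a)$, and $X_{a'}(t)$ for all $t\ge\tau_3(i_a)$, subject to the inequalities of Claim 10. Also guess $X_3(t^-)$ and $X_3(t^+)$.
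3. For $0<t<t^-$, fix $X_3(t)$ to the pointwise largest values allowed by monotonicity and by the inequalities $(P_i)$ that contain these variables.
4. For $t>t^+$, fix $X_3(t)$ to the pointwise smallest integer values allowed by monotonicity and by the inequalities $(C_t)$ with $t>t^+$.
5. Solve all $(P_i)$ and $(C_t)$, together with monotonicity, for the remaining variables in $\{0,\dots,m\}$. If some guess succeeds, return the PD-matching given by Claim 2.

**Theorem 11.** *Let $\mathcal T=\{k_0<k_1<k_2<k_3\}$ with $k_1k_2\le k_0k_3$. A maximum PD-matching of an instance in $\mathcal I_{mono}(\mathcal T)$ can be found in polynomial time.*

*Proof.* Each sequence guessed in step 2 has values at most $m$ and total increase less than $k_3$. So there are polynomially many guesses.

Steps 3 and 4 are well defined. If $(P_i)$ contains $X_3(t)$ with $t<t^-$, then $i>i^+$, so all its other terms have been guessed. If $t>t^+$, then all terms of $(C_t)$ other than $X_3(t)$ have been guessed.

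Consider the guess that agrees with the solution of Claim 10. Step 3 only raises values of this solution, and it preserves every $(P_i)$. Step 4 only lowers values, and it preserves every $(C_t)$. So the system in step 5 has a solution.

In that system, every inequality has at most two unknowns:

* In $(C_t)$ with $t<t^-$, the $X_3$ term is fixed.
* In $(C_t)$ with $t\ge t^-$, the $X_1$ term or the $X_2$ term is fixed.
* In $(P_i)$ with $i\ge i^-$, the $X_1$ term or the $X_2$ term is fixed.
* In $(P_i)$ with $i<i^-$, we have $\tau_3(i)\ge t^+$, so the $X_3$ term is fixed.

Step 5 therefore takes polynomial time, by the result quoted in Section 2.2. Running Algorithm 1 on every suffix of the jobs gives a maximum PD-matching. ∎

### 5.2 Geometric Tolerances

Claim 8 provided arbitrarily many distinct prices. For the sets considered here, an optimal dual solution needs only a constant number of prices.

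**Theorem 12.** *Let $\mathcal T$ be a fixed finite set with minimum $k_0\ge1$, such that $\mathcal T\setminus\{k_0\}$ is geometric. A maximum PD-matching of an instance in $\mathcal I_{mono}(\mathcal T)$ can be found in polynomial time.*

Let $c=\max\mathcal T$. We first add $cm+1$ least tolerant jobs, with tolerance $k_0$ on every machine. It suffices to solve the new instance. Indeed, take a maximum PD-matching of it that matches a suffix, and delete the added jobs. Either nothing is deleted, or all original jobs are matched.

The dual of the program in Section 3 can be written as

$$\min\ \sum_i z_i+\sum_j(1-y_j)\quad\text{s.t.}\quad z_i\ge b(j,i)\,y_j,\quad y_j\le1,\quad z_i\ge0 .$$

Compute an optimal vertex $(y,z)$, and call its coordinates the *prices* of the jobs and the machines.

**Claim 13.** *All prices belong to a finite set of positive rationals that depends only on $\mathcal T$. Moreover, $z_i\ge k_0$ for all $i$.*

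*Proof.* Since $LP\le cm$, some job constraint is slack in an optimal primal solution. That job has price $1$, so $z_i\ge k_0$ for every $i$. Optimality gives $y_j=\min\{1,\min_i z_i/b(j,i)\}$ and $z_i=\max_j b(j,i)y_j$. Hence all prices lie in $[k_0/c,\,c]$.

Join job $j$ to machine $i$ if $z_i=b(j,i)y_j$. Every component of this graph contains a job of price $1$. Otherwise its prices could be scaled by $1\pm\varepsilon$, and $(y,z)$ would not be a vertex. An edge of tolerance $k_0$ must have $y_j=1$ and $z_i=k_0$. So every vertex is connected to a job of price $1$, or to a machine of price $k_0$, by edges with tolerances in $\mathcal T\setminus\{k_0\}$.

These tolerances have the form $c\rho^e$ for a fixed $\rho>1$. Every price is therefore an integer power of $\rho$ multiplied by $1$, $c$, $k_0$ or $k_0/c$. Only finitely many such numbers lie in $[k_0/c,\,c]$, and the coordinates of a vertex are rational. ∎

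A *class* is the set of all jobs of one price, or of all machines of one price. Let $C$ be the number of job classes. Let $G$ be the least positive integer such that every $G/z_i$ is an integer. By Claim 13, $K=CG$ is bounded by a constant.

A *tight group* consists of a machine $i$ and $q\ge1$ jobs, each of which has price $z_i/q$ and tolerance at least $q$ on $i$. Within a set $S$ of jobs and machines, a machine is *top* if it is among the $K$ most capable machines of its class in $S$.

**Claim 14.** *Suppose that a nonempty set $S$ can be partitioned into tight groups. Then in some such partition, one group consists of a top machine and, for some $q$, the $q$ least tolerant jobs of a class in $S$.*

*Proof.* All classes are taken within $S$. For every nonempty job class $u$, let $i_u$ be the machine that serves its least tolerant job, and let $q_u$ be the number of jobs on $i_u$. It suffices to make some $i_u$ a top machine. That machine can then collect the $q_u$ least tolerant jobs of $u$, giving more tolerant jobs of $u$ in exchange.

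Suppose that no $i_u$ is top. Then the class of $i_u$ has $K$ top machines, all later than $i_u$. Each of them forms a tight group with any $q_u$ jobs of $u$. By the pigeonhole principle, at least $G$ of them currently serve the same job class, which we call $\psi(u)$. Let $A_u$ consist of exactly $G/z_{i_u}$ of these machines. Their jobs have total price $G$.

The map $\psi$ has a cycle. The sets $A_u$ along the cycle are disjoint, since they serve different classes. Let $u$ be on the cycle, and let $u^-$ be its predecessor. The jobs on $A_{u^-}$ belong to $u$ and have total price $G$. So there are exactly $q_u|A_u|$ of them. Move them to $A_u$, simultaneously for all $u$ on the cycle.

The result is again a partition into tight groups, and the groups of the machines $i_u$ are unchanged. Now take any $u$ on the cycle. Exchange the jobs of $i_u$ with those of a machine of $A_u$. A top machine then serves the least tolerant job of $u$. ∎

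*Proof of Theorem 12.* By duality, every PD-matching $M$ satisfies

$$LP-|M|=\sum_i\Big(z_i-\sum_{j\in\Gamma_i(M)}y_j\Big)+\sum_{j\text{ unmatched}}(1-y_j).$$

A job on machine $i$ has $y_j\le z_i/b(j,i)\le z_i/|\Gamma_i(M)|$. So all terms are non-negative, and the term of a machine is zero iff the machine and its jobs form a tight group.

A machine has at most $c$ jobs. By Claim 13, every positive machine term is therefore at least a fixed positive constant. By Theorem 3, $LP-OPT\le\sum_{k\in\mathcal T}k$. Hence in a maximum PD-matching, all but $O(1)$ machines form tight groups.

Guess the unmatched prefix of the jobs. Guess also the $O(1)$ exceptional machines, together with valid job sets for them. There are polynomially many guesses. For each one, it remains to partition the set $S$ of remaining jobs and machines into tight groups.

By Claim 14, such a partition exists iff $S$ can be emptied by repeatedly removing a tight group of the form described there. We bound the number of sets that can be reached by these removals. What remains of a job class is a suffix of it. In a machine class, consider the least capable machine removed so far, if there is one. All machines before it remain, and fewer than $K$ machines after it remain. So a machine class has at most $(m+1)^K$ possible states.

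There are $O(1)$ classes, so only polynomially many sets are reachable. A graph search over these sets finds a partition if one exists. We return the largest PD-matching obtained over all guesses. ∎

## 6 Conclusions and Open Problems

We determined the complexity of maximum PD-matching on monotonous instances for every fixed set of four tolerances. In particular, the three-value algorithm of Rosner and Tamir cannot be extended to all four-value instances unless P = NP. For positive values, each of the two conditions in (B) has a role in the reduction. The inequality $k_1k_2>k_0k_3$ leaves room for one diamond within the permitted range of prices. The irrationality of $\log(k_2/k_1)/\log(k_3/k_1)$ allows arbitrarily many diamonds to be linked in a chain.

For five or more positive values our classification is partial. Theorem 4 covers the sets that contain a hard quadruple, and Theorem 12 covers the sets that are geometric apart from their minimum. The remaining sets are open.

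The degrees of the polynomials in Section 5 depend on $\mathcal T$, and it would be interesting to know whether this is necessary. Finally, for a hard set $\mathcal T$, and assuming P ≠ NP, the best additive error achievable in polynomial time lies between $1$ and $\sum_{k\in\mathcal T}k$. We do not know its exact value, even for $\{0,1,2,3\}$.
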